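# Correcting a Constant Fraction of Adversarial Outliers in Every Oversampled Spectrally Sparse Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sum of $r$ complex sinusoids, damped or not, is sampled $n$ times and that an adversary overwrites some of the samples. Existing guarantees for robust Hankel recovery allow an outlier fraction of order at most $1/r$, and the Dirac comb shows that this order cannot be improved in general. We show that this barrier disappears as soon as the signal is oversampled. Let the frequencies lie, on or off the grid, in a band of fixed width $B<1$, and let the damping be bounded. Then $n=\mathcal O(r)$ samples suffice to correct any outlier fraction below $(1-B)/2$ in polynomial time, and this threshold is sharp. For any fraction below $1-\sqrt B$, the algorithm returns a list of constant size that contains the signal to any prescribed precision. No incoherence, frequency separation, condition number bound or randomness is assumed. The guarantees extend to arbitrary missing samples and to bounded noise. The noise is amplified exponentially in $r$, which we show to be unavoidable.

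## I. Introduction

This paper asks how many arbitrarily corrupted samples can be removed from a spectrally sparse signal
$$x(t)=\sum_{j=1}^r a_je^{2\pi\imath f_jt-d_jt},\qquad t=0,\dots,n-1. \tag{1}$$
The question arises whenever impulse noise affects such data, for example in nuclear magnetic resonance spectroscopy.

When the outlier locations are random, convex programs correct a constant or nearly constant fraction of them, provided the signal is incoherent or its frequencies are separated [2], [3]. Much less is known for arbitrary locations. The structured alternating projections method SAP [4] tolerates a fraction $\mathcal O(1/(\mu c_sr))$, where $\mu$ and $c_s$ measure the incoherence and the shape of the Hankel matrix of $x$. Its accelerated version ASAP, due to Cai, Cai, Wang and Yin [1], and the later HSNLD [5] have guarantees that also involve the condition number $\kappa$. The authors of [1] regard their tolerance as pessimistic, and they leave better tolerance, noise and missing data as open directions.

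Algebraic decoders based on Prony's method meet the same obstacle. The decoder of [7], which improves on [6], uses about $\frac43r$ samples per error. The common cause is the Dirac comb [8], which has $r$ frequencies and only $n/r$ nonzero samples. Chen and De [9] avoid it for periodic signals by assuming that all amplitudes are multiples of a fixed number.

The frequencies of the comb are spread around the whole circle. We prove that excluding any fixed arc of frequencies already gives a tolerance independent of $r$. Sampling above the Nyquist rate excludes such an arc. Table I compares the resulting guarantee with earlier ones.

**Table I.** Tolerable outlier fractions under full observation.

| Method | Outlier locations | Condition on the signal | Tolerance |
|---|---|---|---|
| Robust-EMaC [2] | random | incoherent | small constant |
| SAP [4] | arbitrary | incoherent | $\mathcal O(1/(\mu c_sr))$ |
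| ASAP [1] | arbitrary | incoherent | $\mathcal O(1/(\mu c_sr\kappa)^2)$ |
| HSNLD [5] | arbitrary | incoherent | $\mathcal O(1/(\mu c_sr\kappa^2))$ |
| Block decoding [7] | arbitrary | noiseless | $\mathcal O(1/r)$ |
| This paper, one output | arbitrary | bandwidth $B$, bounded damping | below $(1-B)/2$ |
| This paper, short list | arbitrary | bandwidth $B$, bounded damping | below $1-\sqrt B$ |

Using oversampling for error correction is a classical idea. A band-limited signal whose frequencies lie on the grid $\frac1n\mathbb Z$ is a Reed–Solomon codeword [10], and there are noise-tolerant decoders for algebraic and trigonometric polynomials of known degree [11], [12]. Those results concern a known linear space. Off the grid, the signals (1) with frequencies in any nontrivial band span all of $\mathbb C^n$, so they satisfy no common parity check. Damping takes them further from any band-limited space.

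Our algorithm, called Alternating Interpolation and Projection (AIP), keeps the alternating structure of [1], [4] and replaces both steps.

- Thresholding is replaced by an analytic version of Guruswami–Sudan interpolation [13]. It finds the current residual on one short interval with exponentially small relative error.
- The truncated SVD is replaced by optimal Hankel-norm approximation [14], [15], which has been applied to exponential sums before [16].

An interval of length $L$ gains a factor $e^{-cL}$ and the projection loses a factor $C^r$, so the iteration contracts once $L/r$ is large. Damping is handled by removing the modes in order of their growth rates. Our auxiliary estimates follow the tradition of Turán's and Cartan's inequalities [17]–[19], and we prove the versions we need.

### A. Formulation and Assumptions

Fix $B\in[0,1)$ and $d\ge0$. For $\ell\ge 0$, let
$$K_\ell=\{\omega\in\mathbb C:\ |\Re\omega|\le d+\ell,\ |\Im\omega|\le\pi B+\ell\}.$$
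For $K\subset\mathbb C$, let $\mathcal E_k(K)$ consist of the functions $\sum_jP_j(t)e^{\omega_jt}$ with exponents $\omega_j\in K$ and polynomials $P_j$ satisfying $\sum_j(\deg P_j+1)\le k$.

**A1.** *The signal $x$ belongs to $\mathcal E_r(K_0)$.*

This covers every signal (1) with $|f_j|\le B/2$ and $|d_j|\le d$, together with the limits in which exponents collide. A band with another center is reduced to this case by modulation.

**A2.** *We observe $z_t=x(t)+s_t+e_t$ on a set $\Omega\subset\{0,\dots,n-1\}$ of size $pn$, where $\|s\|_0\le\alpha n$ and $\|e\|_\infty\le\eta$.*

The set $\Omega$, the outliers $s$ and the noise $e$ may all depend on $x$. Full observation means $p=1$.

### B. Notations and Paper Organization

We fix a margin $\varepsilon\in(0,1)$. The letters $C,c$ denote positive, computable constants that depend only on $(B,d,\varepsilon)$. Unless subscripted, they may change from line to line. We set
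$$\delta=\varepsilon^2/100,\qquad b=B+\delta,\qquad\rho=2e^{d+1}.$$
We may assume $B+\varepsilon^2\le1$, since otherwise the hypotheses of our recovery guarantees cannot hold. Thus $|\Re\omega|\le d+1$ and $|\Im\omega|\le\pi b<\pi$ on $K_{3\delta}$.

For an interval $I$ of integers, $\|h\|_I=\max_{t\in I}|h(t)|$ and $p(I)=|\Omega\cap I|/|I|$. For the whole record we write $\|h\|_\infty$. Running times count operations on real numbers, with $\exp$, $\log$, polynomial roots and the SVD available as primitives.

Section II describes AIP and states the results. Section III contains the proofs, and Section IV lists what remains open.

## II. Algorithms

### A. Main Algorithm

The algorithm uses constant integers $H,M,S,q$ and an even integer $L_0$ that is a large constant multiple of $r$. These and the other constants are fixed in Section III. Put $\Lambda=(M+1)H$ and $N=\Lambda^SL_0$.

Cut the record into *blocks* of length $N$, ignoring a shorter remainder. A *window* is an interval obtained from a block by passing to one of $\Lambda$ equal parts fewer than $S$ times. Each window consists of $M+1$ consecutive *segments* $J_0,\dots,J_M$ of a common length $L$, where $L_0\le L\le N$. Each segment consists of $H$ equal *cells*.

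Lists of candidate signals are shortened by the operation $\mathrm{Select}(\mathcal L;I,a,\zeta)$. For each $y\in\mathcal L$ in turn, it forms
$$G_y=\{t\in\Omega\cap I:|y(t)-z_t|\le\zeta\}.$$
It keeps $y$ if $|G_y|\ge a|I|$ and $|G_y\cap G_{y'}|\le(B+\varepsilon^2/2)|I|$ for every $y'$ kept earlier.

Let $A_*=(Cn/r)^{2r}e^{dn}$ with a sufficiently large $C$.

**Algorithm 1 (AIP).** Input: $z,\Omega,r,\alpha$ and $\eta>0$.

1. For every block $I$ and every window in $I$, perform steps 2–4.
2. Set $\mathcal L=\{0\}$ and $E=A_*(\|z\|_\infty+\eta)$.
3. While $E\ge C_*^r\eta$:
   - for $i=0,\dots,q-1$, replace $\mathcal L$ by $\bigcup_{y\in\mathcal L}\mathrm{Refine}(y,e^{-iL}E)$;
   - replace $\mathcal L$ by $\mathrm{Select}\big(\mathcal L;I,\sqrt{Bp(I)}+\varepsilon,e^{C_4N-qL}E\big)$, and halve $E$.
4. For each $y\in\mathcal L$, guess a rectangle $K_0\subset R\subset K_{\delta r/n}$. Delete the terms of $y$ with exponents outside $R$, and add the result to a common list $\mathcal F$.
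5. Output $\mathrm{Select}(\mathcal F;[0,n),p-\alpha,2A_*\eta)$.

To *guess* means to try every option. The options for a side of a rectangle are $\mathcal O(r)$ equally spaced positions, specified in Definition 5. A branch on which an operation is undefined is discarded.

### B. Refinement

Say that a sequence $y=(y_j)_{j\ge0}$ has *order at most $k$* if $\sum_jy_ju^{-j-1}=U(u)/V(u)$, where $V$ is monic of degree at most $k$ and has all its zeros in $|u|<\rho$. If $h\in\mathcal E_k(K_{3\delta})$, then $(h(\tau+j))_{j\ge0}$ has order at most $k$. We use two projections.

**Hankel projection.** Let $\Gamma(y)=[\rho^{-i-j}y_{i+j}]_{i,j\ge0}$, acting on $\ell^2$. By Kronecker's theorem, $\Gamma(y)$ is bounded with rank at most $k$ exactly when $y$ has order at most $k$. The Adamyan–Arov–Krein theorem [14] states that every bounded Hankel operator $\Gamma$ has a Hankel approximant of rank at most $k$ at operator distance $\sigma_{k+1}(\Gamma)$. We write $\Gamma(\mathcal A_ky)$ for such an approximant of $\Gamma(y)$. When $y$ has finite order, $\mathcal A_ky$ is computable in time polynomial in that order [15].

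**Spectral projection.** For a rectangle $R\subset K_{3\delta}$, define
$$(\mathcal P_Ry)(t)=\frac1{2\pi\imath}\oint_{\partial R}\frac{U(e^\omega)}{V(e^\omega)}\,e^{\omega(t+1)}\,d\omega ,$$
with $\mathcal P_R=0$ if $R$ has empty interior. By the residue theorem, $\mathcal P_Ry\in\mathcal E_k(R)$. If $y_j=h(\tau+j)$ with $h\in\mathcal E_k(K_{3\delta})$, then $(\mathcal P_Ry)(t-\tau)$ is the sum of the terms of $h(t)$ whose exponents lie in $R$.

The third ingredient is the interpolation procedure of Lemma 8, which also supplies a constant $c_0\le1$. Put $k_i=2^{M-i+1}r$ and $\delta_i=(2-i/M)\delta$. The numbers $A_i\in[1,C^r]$ are fixed in the proof of Lemma 9.

**Algorithm 2 (Refine).** Input: $\hat x\in\mathcal E_r(K_\delta)$ and $E>0$. Shift time so that $J_i=[iL,(i+1)L)$.

1. Set $x_M=\hat x$ and $\gamma_M=d+1$.
2. For $i=M,\dots,1$:
   - Apply Lemma 8 on $J_i$ to the data $(z_t-x_i(t))e^{-\gamma_it}/(A_iE)$. Guess one output, undo the scaling, and extend it by zeros. This gives an integer $\tau$ and an estimate $v$ of $((x-x_i)(\tau+j))_{j\ge0}$.
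   - Guess a rectangle $K_{\delta_i}\subset R\subset K_{\delta_{i-1}}$ and a number $\gamma_{i-1}\in\big[\gamma_i-\frac{c_0}{2(i+1)},\ \gamma_i-\frac{c_0}{4(i+1)}\big]$.
   - With $R^+=R\cap\{\Re\omega\ge\gamma_{i-1}\}$, set $x_{i-1}(t)=x_i(t)+(\mathcal P_{R^+}\mathcal A_{k_i}v)(t-\tau)$.
3. Let $y_j=x_0(L/2+j)$. Guess $K_0\subset R\subset K_\delta$ and output $(\mathcal P_R\mathcal A_ry)(t-L/2)$.

### C. Recovery Guarantee

**Theorem 1 (Unique Recovery).** *There is $C=C(B,d,\varepsilon)$ with the following property. Suppose that A1 and A2 hold with $\eta>0$, $n\ge Cr$ and*
$$\alpha\le\frac{p-B}2-2\varepsilon .$$
*Then Algorithm 1 uses at most $n^C\log(2+\|z\|_\infty/\eta)$ operations and outputs a single $\hat x\in\mathcal E_r(K_{\delta r/n})$. It satisfies*
$$\|x-\hat x\|_\infty\le(Cn/r)^{4r}e^{2dn}\,\eta. \tag{2}$$

Without noise, A2 holds for every $\eta>0$. The data then determine $x$ exactly, and the running time is linear in the number of correct digits requested. For example, with full observation, twofold oversampling tolerates any outlier fraction below 25%, and tenfold oversampling any fraction below 45%.

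**Theorem 2 (List Recovery).** *There is $C=C(B,d,\varepsilon)$ with the following property. Suppose that $\eta>0$, $n\ge Cr$ and*
$$0\le\alpha\le p-\sqrt{pB}-2\varepsilon .$$
*Within the same time bound, Algorithm 1 outputs at most $2/\varepsilon^2$ signals. For every $x$ that satisfies A1 and A2 with the given data, one of them obeys (2).*

**Theorem 3 (Optimality).**

1. *Let $p\ge B$, $n\ge r$ and $\alpha\ge(p-B)/2+1/r$. There are a set $\Omega$ of size $pn$ and data $z$ for which two signals with different sample vectors satisfy A1 and A2 with $\eta=0$.*
2. *Let $r\le Bn$ and $2/n\le\alpha\le1$. Even if $p=1$, every estimator has worst-case error at least*
$$\eta\cdot\max\big\{\cosh(\pi\alpha(r-1)/4),\ e^{d\lfloor\alpha n\rfloor}\big\}.$$

**Remark 1.** The threshold in Theorem 1 is therefore sharp, and the order $n=\mathcal O(r)$ is optimal even without outliers. For fixed $B,\alpha>0$ and $n$ proportional to $r$, the logarithm of the amplification in (2) also has the optimal order. Theorem 3 explains the scale $1/r$ in Table I as well: amplification polynomial in $n$ for all signals forces $\alpha=\mathcal O(\log n/r)$.

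**Remark 2.** Algorithm 1 is deterministic, and the degree of its running time depends on $(B,d,\varepsilon)$. Along one branch, a pass through step 3 involves a bounded number of guesses. The proofs show that a uniformly random guess is correct with probability at least $c$. Following logarithmically many random branches per candidate therefore recovers any given $x$ with high probability, in a running time whose degree is an absolute constant.

## III. Proofs

We first bound the loss in the two projections. We then show that Algorithm 2 contracts the error on a window where the clean samples are evenly spread. Finally, we show that such a window exists and that the lists stay short.

### A. Definitions and Auxiliary Lemmas

**Lemma 4.** *Let at most $k$ numbers $\theta_j\in[-\infty,\infty)$ and an interval of length $\lambda$ be given. Among the $4k+1$ equally spaced points $\theta$ of the interval, endpoints included, more than half satisfy*
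$$\prod_j\min\{1,|\theta'-\theta_j|/\lambda\}\ge(16e)^{-k}\quad\text{whenever }|\theta'-\theta|\le\frac{\lambda}{16k}.$$

*Proof.* Scale so that $\lambda=1$, and let $\Delta=1/(4k)$ be the spacing. Let $\bar\theta_j$ be the point of the interval nearest to $\theta_j$, and add arbitrary points of the interval until there are $k$ of them. Put $P(\theta)=\prod_j(\theta-\bar\theta_j)$.

For any $k+1$ grid points $u_0<\dots<u_k$, Lagrange's formula gives
$$1=\sum_i\frac{P(u_i)}{\prod_{j\ne i}(u_i-u_j)}\le\frac{2^k}{k!\,\Delta^k}\max_i|P(u_i)|.$$
Hence at most $k$ grid points have $|P|<(8e)^{-k}$. At most $k$ more are closer than $\Delta/2$ to some $\bar\theta_j$. At each remaining point, $\min\{1,|\theta'-\theta_j|\}\ge|\theta-\bar\theta_j|/2$. The added factors of $P$ have modulus at most one, so the claim follows. ∎

**Definition 5.** Let $V$ have degree at most $k$ and zeros $u_j$. A vertical or horizontal line, guessed from an interval of positions, is chosen among the $4k+1$ points of Lemma 4. It is *clear* of $V$ if it satisfies that lemma with $\theta_j=\log|u_j|$ or $\theta_j=\arg u_j\in(-\pi,\pi]$, respectively, where $\arg0=0$. The algorithms use $k=2k_i$ in step 2 of Algorithm 2, including for the line $\Re\omega=\gamma_{i-1}$, and $k=2r$ elsewhere.

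**Lemma 6.** *Let $y$ have order at most $k$, with denominator $V$, and let $|y_j|\le E\rho^j$ for $j<k$. Suppose that the sides of $R\subset K_{3\delta}$ are clear of $V$ and come from intervals with lengths in $[\lambda,1]$. Then*
$$|(\mathcal P_Ry)(t)|\le(C/\lambda)^kE\max_{\omega\in R}|e^{\omega t}|\qquad(t\in\mathbb C).$$

*Proof.* The numerator $U$ is the polynomial part of $V(u)\sum_{j<k}y_ju^{-j-1}$. On $|u|=2\rho$, this product has modulus at most $(3\rho)^kE/\rho$. Cauchy's formula gives $|U(u)|\le(3\rho)^kE$ for $|u|\le\rho$.

For $\omega\in K_{3\delta}$ and any $u$, we have
$$|e^\omega-u|\ge c\min\{1,|\Re\omega-\log|u||\},\qquad|e^\omega-u|\ge c\min\{1,|\Im\omega-\arg u|\}.$$
The second bound uses $|\Im\omega|\le\pi b<\pi$. Thus $|V(e^\omega)|\ge(c\lambda)^k$ on $\partial R$. Substitute both estimates into the integral that defines $\mathcal P_R$. ∎

We record a consequence. Let $h\in\mathcal E_k(K_\ell)$ with $\ell\le2\delta$, and suppose $|h(\tau+j)|\le E\rho^j$ for $j<k$. For $0<\lambda\le\delta$, a clear rectangle between $K_\ell$ and $K_{\ell+\lambda}$ gives
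$$|h(t)|\le(C/\lambda)^kE\exp\big((d+\ell+\lambda)|\Re t-\tau|+\pi b|\Im t|\big). \tag{3}$$
Taking $\lambda=\delta$ and recalling that $\rho=2e^{d+1}$, we obtain
$$\sum_{j\ge j_0}|h(\tau+j)|\rho^{-j}\le C^kE\,2^{-j_0}\qquad(j_0\ge0). \tag{4}$$

**Lemma 7.** *Let $y$ have finite order, let $y'$ have order at most $k$, and let $\sum_j|y_j-y_j'|\rho^{-j}\le E$. Then $|(\mathcal A_ky)_j-y'_j|\le2E\rho^j$ for all $j$.*

*Proof.* Summing over anti-diagonals gives $\|\Gamma(y)-\Gamma(y')\|\le E$. Hence $\sigma_{k+1}(\Gamma(y))\le E$ and $\|\Gamma(\mathcal A_ky)-\Gamma(y')\|\le2E$. Every entry of an operator is bounded by its norm. ∎

### B. Local Analysis

Call $G\subset\Omega$ *regular* on a segment $J$ if its density in every cell of $J$ is at least $\sqrt{b\,p(J)}+\varepsilon/2$. Call it regular on a window if it is regular on every segment of the window.

**Lemma 8 (Interpolation).** *There are constants $H$ and $c_0\in(0,1]$ such that the following holds for a segment $J=[0,L)$ with $L\ge C$. From data $(y_t)_{t\in\Omega\cap J}$, one can compute in polynomial time an integer $\tau\in[0,L-c_0L]$ and $\mathcal O(L)$ vectors $v$ with this property.*

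*Suppose that $h$ is entire, that $|h(t)|\le e^{\pi b|\Im t|}$ for $0\le\Re t\le L$, and that $|h(t)-y_t|\le e^{-3L}$ on a regular set $G$. Then one of the vectors satisfies*
$$|v_j-h(\tau+j)|\le e^{-c_0L}\qquad(0\le j<c_0L).$$

*Proof.* Put $w=\sqrt{b\,p(J)}+\varepsilon/4$. We may assume $w+\varepsilon/4\le1$, since otherwise no set is regular.

**Part 1: the interpolant.** Let $m=\lceil32/\varepsilon^2\rceil$ and $D=\lfloor m/b\rfloor$. Consider
$$Q(t,Y)=\sum_{j=0}^Dq_j(t)Y^j=\sum_{j,l}c_{jl}\,e^{2\pi\imath lt/L}\,Y^j,$$
where the sum runs over integers $j\ge0$ and $l$ with $2|l|/L+jb\le mw$. The number of coefficients is at least $Lm^2w^2/(2b)-D-1$. It is at most $C_1L$, where $C_1=2m(D+1)$.

Require all partial derivatives of $Q$ of total order below $m$ to vanish at each point $(t,y_t)$. These are $p(J)Lm(m+1)/2$ homogeneous linear conditions. Since $w^2/b\ge p(J)+\varepsilon^2/16$, the solution space has dimension at least $Lm/2-D-1\ge L$.

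Take $L$ solutions $Q^{(i)}$ with orthonormal coefficient vectors, and put $\psi(t)=\sum_{i,j}|q^{(i)}_j(t)|^2$. On the grid $\frac1{2m}\mathbb Z\cap[0,L)$, the mean of $\psi$ is $L$ by Parseval's identity. Also, $\psi\le C_1L$ by Bessel's inequality.

Let $T=L/(6C_1)$. The grid points within $T$ of the endpoints contribute at most $3TC_1=L/2$ to the mean. By searching the grid, we therefore find $t_0\in[T,L-T]$ and a solution $Q$ with unit coefficient norm such that
$$\sum_j|q_j(t_0)|^2\ge\tfrac12. \tag{5}$$
Write $\mathbb D(u)$ for the closed disk of radius $u$ about $t_0$.

**Part 2: $Q$ nearly vanishes along $h$.** Add to $h$ the polynomial of degree below $L$ that equals $y_t-h(t)$ on $G$ and zero at the other integers of $J$. Call the sum $\tilde h$. On $\mathbb D(T)$, the moduli of the Lagrange basis polynomials sum to at most $(2L)^{L-1}/(L-1)!\le(2e)^L$. Hence $|\tilde h-h|\le e^{-L}$ there.

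Put $F_j(t)=\partial_Y^jQ(t,\tilde h(t))$. The function $F_0$ vanishes to order at least $m$ on $G$. The restriction on $(j,l)$ gives
$$|F_j(t)|\le C\sqrt L\,e^{\pi mw|\Im t|}\qquad\text{on }\mathbb D(T). \tag{6}$$
Choose $\xi\in(0,1/4)$ with $\pi\xi+4\xi\log(e/(4\xi))\le\varepsilon/8$. Let $H=\lceil6C_1/\xi\rceil$, so that cells have length at most $\xi T$.

Fix $t_1\in\mathbb D(\xi T)$. By regularity, for $2\xi T\le u\le T/2$, at least $2(w+\varepsilon/4)(u-2\xi T)$ points of $G$ lie within distance $u$ of $t_1$. On the circle $|t-t_1|=T/2$, the mean of $|\Im t|$ is at most $\xi T+T/\pi$. Jensen's formula yields
$$\begin{aligned}\log|F_0(t_1)|&\le C\log L+mT(w+\pi\xi)-2m\Big(w+\frac\varepsilon4\Big)\int_{2\xi T}^{T/2}\frac{u-2\xi T}{u}\,du\\&\le C\log L-mT\varepsilon/8.\end{aligned}$$
Thus $|F_0|\le e^{-T_0}$ on $\mathbb D(T_0)$, where $T_0=\xi T$.

**Part 3: a derivative that is not small.** Let $T_j=\nu^jT_0$, with a small constant $\nu$ to be chosen. The constants $C_2,C_3,c_1$ below do not depend on $\nu$, provided $L$ is large in terms of $\nu$.

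By (5) and $|\tilde h(t_0)|\le2$, we have $\max_{j\le D}|F_j(t_0)|\ge c$. Hence there is $j<D$ such that, with $X=T_{j+1}$,
$$|F_j|\le e^{-X/\nu}\ \text{ on }\mathbb D(X/\nu),\qquad|F_{j+1}(t_1)|>e^{-X}\ \text{ for some }t_1\in\mathbb D(X). \tag{7}$$
By (6), $|F_{j+1}|\le e^{C_2X}$ on $\mathbb D(17X)$. Jensen's formula then shows that $F_{j+1}$ has at most $k=\lceil2(C_2+1)X\rceil$ zeros $\beta_i$ in $|t-t_1|\le8X$.

Write $F_{j+1}=f\prod_i((t-\beta_i)/X)$. The maximum principle on $|t-t_1|\le16X$ gives $|f|\le e^{C_2X}$, and $|f(t_1)|\ge e^{-X}8^{-k}$. Harnack's inequality for $C_2X-\log|f|$ on $|t-t_1|<8X$ now gives $|f|\ge e^{-CX}$ on $\mathbb D(3X)$.

Apply Lemma 4 to the interval $[X,2X]$ and the numbers $|\beta_i-t_0|$. For more than half of the grid radii $X'$, we get
$$|F_{j+1}|\ge e^{-C_3X}\quad\text{on the annulus }\big||t-t_0|-X'\big|\le c_1. \tag{8}$$
Enlarge $C_3\ge1$ so that, on $\mathbb D(4X)$, we also have $|\tilde h|+1\le e^{C_3X}$ and
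$$\big|\partial_Y^jQ(t,\tilde h(t)+Y)-F_j(t)-F_{j+1}(t)Y\big|\le e^{C_3X}|Y|^2\qquad(|Y|\le1).$$
Now fix $\nu\le\min\{1/17,\ 1/(10C_3),\ c_1/(8\pi)\}$.

**Part 4: following a root.** Apply Rouché's theorem, using (7) and (8), on the circles $|Y|=e^{-3C_3X}$ and $|Y|=e^{-8C_3X}$. For $t$ in the annulus, the polynomial $\partial_Y^jQ(t,\cdot)$ has exactly one root $\varphi(t)$ within $e^{-3C_3X}$ of $\tilde h(t)$. This root is simple and analytic in $t$, and
$$|\varphi(t)-\tilde h(t)|\le e^{-8C_3X}.$$

The procedure guesses $j$ and $X'$, places $L$ equally spaced nodes on the circle $|t-t_0|=X'$, and guesses which root equals $\varphi$ at the first node. There are $\mathcal O(L)$ options in all.

Given $\varphi$ at one node, compute its Taylor polynomial of degree $L-1$ there from the equation $\partial_Y^jQ(t,\varphi(t))=0$. The next node is at distance at most $4\pi\nu\le c_1/2$. Since $9C_3X\le T_0\le L/2$, the Taylor polynomial predicts $\varphi$ there with error at most
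$$2^{1-L}e^{C_3X}\le e^{-8C_3X}.$$
The root nearest to the prediction is therefore the correct one. In this way we obtain $\varphi$ at all nodes.

Interpolate these values by a polynomial $P$ of degree below $L$. On $\mathbb D(X')$, interpolation at these nodes amplifies errors by at most $L$. On the same disk, $\tilde h$ is within $e^{-8C_3X}$ of its Taylor polynomial of degree $L-1$ at $t_0$. Consequently,
$$|P-h|\le(2L+1)e^{-8C_3X}+e^{-L}\le e^{-T_D/2}\qquad\text{on }\mathbb D(T_D).$$
Take $c_0=T_D/(2L)$, $\tau=\lceil t_0\rceil$ and $v_i=P(\tau+i)$. ∎

We now fix $M$ so that $\sum_{i=1}^M\frac{c_0}{4(i+1)}\ge2d+6$.

**Lemma 9 (Contraction).** *There is a constant $C_0$ such that the following holds for $L\ge C_0r$. In polynomial time, $\mathrm{Refine}(\hat x,E)$ returns at most $L^{C_0}$ elements of $\mathcal E_r(K_\delta)$. Suppose that $x\in\mathcal E_r(K_0)$, that $\|x-\hat x\|_{J_0}\le E$, and that $|x(t)-z_t|\le e^{-C_0L}E$ on a set that is regular on the window. Then some output $\hat x'$ satisfies $\|x-\hat x'\|_{J_0}\le e^{-L}E$.*

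*Proof.* There are boundedly many guesses, each with $\mathcal O(L)$ options. This gives the first claim.

For the second, scale so that $E=1$ and put $h_i=x-x_i$. By construction, $h_i\in\mathcal E_{k_i}(K_{\delta_i})$. We take $C_0$ large enough that $2k_0\le c_0L$. We show by downward induction that, for correct guesses and suitable $A_i\in[1,C^r]$,
$$|h_i(t)|\le A_i\exp(\gamma_i\Re t+\pi b|\Im t|)\qquad\text{for }0\le\Re t\le(i+1)L. \tag{9}$$
For $i=M$, this follows from (3).

Assume (9) for some $i\ge1$. Since $|\gamma_i|\le C$, the function $h_i(t)e^{-\gamma_it}/A_i$ meets the hypotheses of Lemma 8 on $J_i$ when $C_0$ is large. For the correct output,
$$|v_j-h_i(\tau+j)|\le A_ie^{\gamma_i(\tau+j)-c_0L}\qquad(0\le j<c_0L).$$
Because $\gamma_i\le d+1$, (9) also gives $|h_i(\tau+j)|\le A_ie^{\gamma_i\tau}\rho^j$ for $j<k_i$. We may therefore bound the terms with $j\ge c_0L$ by (4). This gives
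$$\sum_{j\ge0}|v_j-h_i(\tau+j)|\rho^{-j}\le C^re^{\gamma_i\tau-c_0L/2}.$$
By Lemma 7, the sequence $u_j=h_i(\tau+j)-(\mathcal A_{k_i}v)_j$ satisfies $|u_j|\le C^re^{\gamma_i\tau-c_0L/2}\rho^j$.

Let $V$ be the product of the denominators of the two sequences in $u$. Its degree is at most $2k_i$. Consider a guess for which the sides of $R$ and the line $\Re\omega=\gamma_{i-1}$ are clear of $V$. Then
$$h_{i-1}(t)=(\mathcal P_{R^+}u)(t-\tau)+h_i^-(t),$$
where $h_i^-$ collects the terms of $h_i$ with exponents in $R\cap\{\Re\omega\le\gamma_{i-1}\}$.

We estimate the first term backward from $\tau$. For $\Re t\le\tau$, Lemma 6 bounds it by
$$C^re^{(\gamma_i-\gamma_{i-1})\tau-c_0L/2}\exp(\gamma_{i-1}\Re t+\pi b|\Im t|).$$
Here $(\gamma_i-\gamma_{i-1})\tau\le c_0L/2$, because $\tau\le(i+1)L$.

We estimate the second term forward from $0$. By (9), $|h_i(j)|\le A_i\rho^j$ for $j<2k_i$. For $\Re t\ge0$, Lemma 6 gives
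$$|h_i^-(t)|\le C^r\exp(\gamma_{i-1}\Re t+\pi b|\Im t|).$$
Since $\tau\ge iL$, these two bounds prove (9) for $i-1$. The resulting $A_{i-1}$ depends only on $r$ and $(B,d,\varepsilon)$.

Our choice of $M$ gives $\gamma_0\le-d-5$. By (9) and (4),
$$\sum_{j\ge0}|h_0(L/2+j)|\rho^{-j}\le C^re^{-(d+5)L/2}.$$
Apply Lemmas 7 and 6 to step 3, with a clear rectangle $R$. All exponents of $x$ lie in $R$, so
$$\|x-\hat x'\|_{J_0}\le C^re^{-(d+5)L/2}e^{(d+1)L/2}=C^re^{-2L}.$$
This last $C$ does not depend on $C_0$. The bound is therefore at most $e^{-L}$ when $C_0$ is large. ∎

### C. Global Analysis

For $G\subset\Omega$, write $g(I)=|G\cap I|/|I|$, and define the *surplus*
$$\sigma(I)=g(I)-\sqrt{Bp(I)}.$$
Fix $S=\lceil16\Lambda/(\varepsilon\delta^2)\rceil+1$.

**Lemma 10.** *If $\sigma([0,n))\ge2\varepsilon$ and $n\ge N/\varepsilon$, then some block $I$ has $\sigma(I)\ge\varepsilon$ and contains a window on which $G$ is regular.*

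*Proof.* The surplus is a convex function of the two densities. Its length-weighted mean over a partition is therefore at least its value on the whole interval. The remainder of the record contributes at most $N/n\le\varepsilon$, so some block has surplus at least $\varepsilon$.

Inside this block we use an energy increment argument. Put $\Phi=\sigma+\frac\varepsilon8(g^2+p^2)$, so that $\Phi\le2$. Suppose that one of the $\Lambda$ equal parts of the current interval differs from it by more than $\delta$ in $g$ or in $p$. Then the mean of $\Phi$ over the parts exceeds the current value by at least $\varepsilon\delta^2/(8\Lambda)$, and we move to a part that maximizes $\Phi$.

After fewer than $S$ moves, we stop at a window $W$. Since $\Phi(W)\ge\varepsilon$, we have $\sigma(W)\ge3\varepsilon/4$. Every cell of $W$ has $G$-density at least $g(W)-\delta$, and every segment $J$ has $b\,p(J)\le Bp(W)+2\delta$. Regularity follows from $\delta+\sqrt{2\delta}\le\varepsilon/4$. ∎

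The next lemma is a discrete Remez inequality. It follows from the fact that Algorithm 2 has few outputs.

**Lemma 11.** *Let $0\le\ell\le\delta$, $h\in\mathcal E_{2r}(K_\ell)$ and $|I|\ge Cr$. If $|h|\le\zeta$ at more than $(B+\varepsilon^2/2)|I|$ points of $I$, then*
$$\|h\|_I\le(C|I|/r)^{2r}e^{(d+\ell)|I|}\zeta .$$

*Proof.* We use Lemmas 9 and 10 with $(B+\delta,\ d+\delta,\ \varepsilon^2/10,\ 2r)$ in place of $(B,d,\varepsilon,r)$. The blocks and constants in this proof belong to these parameters.

Let $\Omega=G$ be the given set of points, and let $z=0$. The surplus of $I$ is
$$p(I)-\sqrt{(B+\delta)p(I)}\ge\tfrac12\big(p(I)-B-\delta\big)\ge\varepsilon^2/5.$$
Hence $G$ is regular on a window with $L\le Cr$. By taking $L_0$ large, we may assume $2L^{C_0}e^{-L}<1$.

Suppose that $E=\|h\|_{J_0}$ exceeds $e^{C_0L}\zeta$. Then every signal $\theta h$ with $\theta\in[0,1]$ meets the hypotheses of Lemma 9 for the single call $\mathrm{Refine}(0,E)$. Each output is within $e^{-L}E$ of $\theta h$ on $J_0$ only for $\theta$ in an interval of length at most $2e^{-L}$. At most $L^{C_0}$ such intervals cannot cover $[0,1]$, which is a contradiction.

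Thus $\|h\|_{J_0}\le C^r\zeta$. Now apply (3), for the original parameters, with $\lambda=\delta r/|I|$. ∎

**Lemma 12.** *Let $\mathcal L\subset\mathcal E_r(K_\ell)$ with $\ell\le\delta$, let $|I|\ge Cr$, and let $a\ge\sqrt{Bp(I)}+\varepsilon$. Then $\mathrm{Select}(\mathcal L;I,a,\zeta)$ keeps at most $2/\varepsilon^2$ signals. For every $y\in\mathcal L$ with $|G_y|\ge a|I|$, some kept signal $y'$ satisfies*
$$\|y-y'\|_I\le2(C|I|/r)^{2r}e^{(d+\ell)|I|}\zeta .$$

*Proof.* The first claim is the Johnson bound. If $k$ signals are kept, the Cauchy–Schwarz inequality on $\Omega\cap I$ gives
$$k^2(B+\varepsilon^2)\le\frac{k^2a^2}{p(I)}\le\sum_{y,y'\text{ kept}}\frac{|G_y\cap G_{y'}|}{|I|}\le k+k^2\Big(B+\frac{\varepsilon^2}2\Big).$$
Hence $k\le2/\varepsilon^2$.

If $y$ has $|G_y|\ge a|I|$ and is not kept, then some kept $y'$ has $|y-y'|\le2\zeta$ at more than $(B+\varepsilon^2/2)|I|$ points. Apply Lemma 11 to $y-y'$. ∎

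*Proof of Theorem 2.* Choose $L_0/r$ large enough that Lemma 9 applies to every window and Lemma 12 to every block. Let $x$ satisfy A1 and A2, and put $G=\Omega\setminus\operatorname{supp}(s)$. Then $\sigma([0,n))\ge2\varepsilon$. Consider the block $I$ and the window supplied by Lemma 10.

We claim that, at each test of the while loop, some $y\in\mathcal L$ has $\|x-y\|_I\le E$.

**Base case.** The density $g$ of $G$ in the record satisfies $g\ge g^2/p\ge B+\varepsilon^2$. On $G$ we have $|x|\le\|z\|_\infty+\eta$. Lemma 11 with $\ell=0$ gives $\|x\|_\infty\le A_*(\|z\|_\infty+\eta)$, so $y=0$ works.

**Induction step.** Choose $C_*$, after $q$, so that $C_*^r\ge e^{(C_0+q)N}$. While $E\ge C_*^r\eta$, the noise condition of Lemma 9 holds in all $q$ refinements, and also $\eta\le e^{-qL}E$. The refinements produce a candidate $y$ with $\|x-y\|_{J_0}\le e^{-qL}E$. By (3), there is $C_4$, independent of $q$, such that
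$$\|x-y\|_I+\eta\le e^{C_4N-qL}E.$$
Hence $G_y\supset G\cap I$, which is large enough for Select because $\sigma(I)\ge\varepsilon$. By Lemma 12, some kept $y'$ has
$$\|x-y'\|_I\le e^{CN-qL}E,$$
with $C$ independent of $q$. Since $N/L\le\Lambda^S$, a constant $q$ makes the right side at most $E/2$. This proves the claim.

**Output.** When the loop ends, some $y\in\mathcal L$ has $\|x-y\|_I\le C_*^r\eta$. Let $y_R$ be its truncation in step 4, for a rectangle clear of the product of the denominators of $x$ and $y$. Then $x-y_R$ is the part of $x-y$ with exponents in $R$. Lemma 6 with $\lambda=\delta r/n$ gives
$$\|x-y_R\|_\infty\le(Cn/r)^{2r}e^{dn}\eta\le A_*\eta.$$
Thus $|y_R-z|\le2A_*\eta$ on $G$, and $|G|\ge(p-\alpha)n$. Applying Lemma 12 to step 5 with $\ell=\delta r/n$ gives both the list size and (2).

There are $\mathcal O(n)$ windows. Each loop runs $\mathcal O(n+\log(2+\|z\|_\infty/\eta))$ times. Each pass starts with at most $2/\varepsilon^2$ candidates and costs a polynomial in $r$. This gives the time bound. ∎

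*Proof of Theorem 1.* Since $(p+B)/2\ge\sqrt{pB}$, Theorem 2 applies. Any two subsets of $\Omega$ of size at least $(p-\alpha)n$ share at least $(p-2\alpha)n\ge(B+4\varepsilon)n$ points. Step 5 therefore keeps only one signal. ∎

### D. Lower Bounds

*Proof of Theorem 3.* For the first claim, let $k=\lfloor Br\rfloor\le r-1$ and
$$h(t)=\prod_{i=0}^{k-1}\sin\frac{\pi(t-i)}r.$$
This is a sum of at most $k+1\le r$ undamped sinusoids with frequencies in $[-B/2,B/2]$, and $h(k)\ne0$. It vanishes on at least $kn/r\ge(B-1/r)n$ samples.

Choose $\Omega$ to contain as many of these zeros as possible. Then $h$ is nonzero on at most $(p-B+1/r)n$ points of $\Omega$. Let $z$ equal $h$ on half of those points, rounded up, and zero elsewhere. On $\Omega$, both $h$ and the zero signal differ from $z$ in at most $\alpha n$ places.

For the second claim, let $t_c=\lfloor n/2\rfloor$, let $\mathsf T_{r-1}$ be the Chebyshev polynomial, and put
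$$h(t)=\mathsf T_{r-1}\!\left(\frac{\cos(\pi(t-t_c)/n)}{\cos(\pi\alpha/4)}\right).$$
This signal has at most $r$ frequencies, all of modulus at most $(r-1)/(2n)\le B/2$. We have $|h(t)|\le1$ at every sample with $|t-t_c|\ge\alpha n/4$, and there are at most $\alpha n$ other samples. Since $\sec\theta\ge\cosh\theta$ on $[0,\pi/4]$,
$$h(t_c)\ge\cosh(\pi\alpha(r-1)/4).$$
Both $\eta h$ and $-\eta h$ are consistent with $z=0$, so any estimate errs by at least $\eta h(t_c)$ on one of them. The same argument with $h(t)=e^{-d(t-\lfloor\alpha n\rfloor)}$, evaluated at $t=0$, gives the other bound. ∎

## IV. Conclusion

For spectrally sparse signals with bounded damping, the $1/r$ limit on adversarial outliers arises only when the frequencies may fill the whole circle. With bandwidth $B<1$ and full observation, the true threshold is $(1-B)/2$. It is attained for every signal, in polynomial time, from $\mathcal O(r)$ samples.

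The constants in AIP are very large, and we have not implemented it or analyzed its bit complexity. Our results also do not explain the empirical behavior of ASAP itself. Beyond finding a practical algorithm, two gaps remain. When $n\gg r$, the exponent in (2) exceeds the lower bound by a factor of order $\log(n/r)$. For list recovery, the range between $1-\sqrt B$ and $1-B$ is open. Above $1-B$, for large $r$, the multiples of the first example in Section III-D rule out any finite list.
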